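\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,array,framed}

\newcommand{\LTL}{\mathbf{LTL}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\run}{\mathrm{run}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\First}{\mathsf{First}}
\newcommand{\same}{\mathsf{same}}
\newcommand{\join}{\mathsf{join}}
\newcommand{\PTIME}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\set}[1]{\{#1\}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{open}{Open problem}

\title{Learning temporal formulas from few examples is easy,\\ up to logarithmic factors}
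\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the task of finding a small formula of linear temporal logic (LTL) that holds on given positive words and fails on given negative words.
Exact minimisation is $\NP$-hard for most fragments, and polynomial-time approximation algorithms were known only for the next operator with a single Boolean connective.
We give one for the full logic, including until.
As in SAT-based learning, the size of a formula is its number of distinct subformulas.
Given $n$ words of total length $L$ over a fixed alphabet, our algorithm returns in deterministic quasi-linear time a separating formula of size $O(\opt\cdot\log L+\log^2L+n/\log n)$, where $\opt$ is the minimal size.
The factor $\log L$ becomes a constant when $\opt\ge L^{\Omega(1)}$.
The term $n/\log n$ is optimal up to a constant if one-way functions exist, even for algorithms allowed any polynomial of $\opt$.
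The size bound also holds for ultimately periodic words.
It comes from a structural theorem: up to the same losses, $\opt$ equals the threshold up to which repetitions must be counted to tell the examples apart.
We show that this theorem fails exponentially if either the until operator or the sharing of subformulas is removed.
\end{abstract}

\section{Introduction}

In the passive learning problem for Linear Temporal Logic ($\LTL$), we receive words labelled positive or negative, and we look for a small formula that agrees with all the labels.
For deterministic automata, the corresponding problem is $\NP$-hard~\cite{Gold}, and remains so when the output may be polynomially larger than the optimum~\cite{PW}.
This paper asks what an efficient algorithm can guarantee for $\LTL$.

\vskip1em
The logic $\LTL$~\cite{Pnueli} is widely used to specify the behaviour of systems, and its formulas are often inferred from execution traces.
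Existing methods use SAT solvers~\cite{NG}, automata~\cite{CM}, search in well-chosen fragments~\cite{RRFN}, or massively parallel enumeration~\cite{VFB}.
Those that guarantee minimality take exponential time in the worst case.

\vskip1em
The complexity of the problem was first studied by Fijalkow and Lagarde~\cite{FL}.
Mascle, Fijalkow and Lagarde~\cite{MFL} classified all negation-free fragments without the until operator, and found most of them $\NP$-complete over a fixed alphabet.
Bordais, Neider and Roy~\cite{BNR} proved $\NP$-completeness with until, when the atomic propositions belong to the input.
A separate line of work asks which formulas are determined by finitely many examples~\cite{CFOS}.

On the algorithmic side, \cite{MFL} gives constant-factor approximations for $\LTL(\X,\land)$ and $\LTL(\X,\lor)$ over a fixed alphabet, and asks for upper bounds for the other hard fragments.
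The approximation algorithm of~\cite{FL} for $\LTL(\F,\land)$ has exponential running time.
For the full logic we know of no earlier polynomial-time algorithm with a ratio subpolynomial in the length of the words, even for one positive and one negative word.

\vskip1em
\textbf{Our contributions.}
We work with the full logic, including the until operator $\U$.
We measure a formula by its number of distinct subformulas, as in~\cite{NG,BNR}; the papers~\cite{FL,MFL} count the nodes of the syntax tree instead, and Section~\ref{sec:prelim} discusses the difference.
Let $n$ be the number of words, $L$ their total length, and $\opt$ the minimal size of a separating formula.
Our main result is a deterministic quasi-linear time algorithm that returns a separating formula of size
\begin{equation}\label{eq:main}
O\Bigl(\opt\cdot\frac{\log L}{\log(2\,\opt)}+\log^2L+\frac{n}{\log n}\Bigr).
\end{equation}

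It is classical that a formula of size $d$ cannot tell $d$ consecutive copies of a factor from $d+1$ copies.
We prove an approximate converse: apart from the cost of storing the labels, counting repetitions is the only thing that forces a separating formula to be large.
The proof runs a string compression algorithm \emph{inside the formula}.
Every word is reduced to a short fingerprint that forgets only the exact number of copies in long repetitions, and a table then maps fingerprints to labels.

\begin{itemize}
\item Section~\ref{sec:fingerprints} defines the fingerprints.
\item Section~\ref{sec:algorithm} computes them with small formulas and proves~\eqref{eq:main} (Theorem~\ref{thm:main}). It derives approximation ratios (Corollary~\ref{cor:ratio}), and guarantees for noisy samples and against star-free expressions (Corollary~\ref{cor:more}).
\item Section~\ref{sec:extensions} treats negation-free formulas (Theorem~\ref{thm:positive}) and ultimately periodic words (Theorem~\ref{thm:infinite}).
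\item Section~\ref{sec:limits} shows that the term $n/\log n$ is optimal if one-way functions exist (Theorem~\ref{thm:crypto}), and that the converse above needs both until and sharing (Theorem~\ref{thm:sharing}). It also shows that proving polynomial inapproximability by a deterministic reduction, as was done for automata, would imply exponential circuit lower bounds (Theorem~\ref{thm:barrier}).
\end{itemize}
Section~\ref{sec:open} lists the questions that remain.

The compression scheme adapts the signatures of Mehlhorn, Sundar and Uhrig~\cite{MSU} and the recompression of Je\.z~\cite{Jez}, which alternately contract runs and short blocks.
Our part is to show that a lossy version of it can be evaluated by formulas that only look at the future, at a cost close to a lower bound on $\opt$.

\vskip1em
\textbf{Summary of results.}
The length of the words costs only logarithmic terms.
Their number costs an additive term $n/\log n$, which efficient algorithms cannot avoid under the standard cryptographic assumption.
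Table~\ref{tab:summary} gives the details.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|>{\raggedright\arraybackslash}p{5.2cm}|>{\raggedright\arraybackslash}p{9.4cm}|}
\hline
\textbf{Setting} & \textbf{Guarantee in polynomial time}\\ \hline
Finite or ultimately periodic words & size~\eqref{eq:main} (Thms.~\ref{thm:main} and~\ref{thm:infinite})\\ \hline
At most $\log^2L$ words & ratio $O(\log L\cdot\log\log L)$ (Cor.~\ref{cor:ratio})\\ \hline
$\opt\ge\max(L^\varepsilon,n/\log n)$ & constant ratio for each $\varepsilon>0$ (Cor.~\ref{cor:ratio})\\ \hline
Negation-free formulas & size~\eqref{eq:main} with $n$ in place of $n/\log n$ (Thm.~\ref{thm:positive})\\ \hline
\multicolumn{2}{|>{\raggedright\arraybackslash}p{15cm}|}{\textbf{Lower bound.} If one-way functions exist, then size $\opt^{c}L^{1-1/c}+n/(10\log n)$ cannot be guaranteed for any constant $c$ (Thm.~\ref{thm:crypto}).}\\ \hline
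\end{tabular}
\caption{Approximate learning of $\LTL$ with until over a fixed alphabet.}
\label{tab:summary}
\end{table}

\section{Preliminaries}\label{sec:prelim}

Throughout, $\Sigma$ is a fixed finite alphabet with at least two letters, and logarithms are in base $2$.
Positions start at $1$, and $w(p)$ is the letter of $w$ at position $p$.
Words are finite, except in the second half of Section~\ref{sec:extensions}.

\paragraph*{Syntax and semantics.}
Formulas are built from letters with $\neg,\land,\lor,\X,\U,\F,\G$, and are evaluated on non-empty words.
A formula holds at a position if the suffix starting there satisfies it.
The Boolean connectives have their usual meaning, and:
\begin{itemize}
\item $w\models c$ if $w$ starts with the letter $c$;
\item $w\models\X\psi$ if $w$ has a second position and $\psi$ holds there;
\item $w\models\psi\U\chi$ if $\chi$ holds at some position of $w$ and $\psi$ holds at all earlier ones;
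\item $\F\psi$ has the meaning of $\top\U\psi$, and $\G\psi$ that of $\neg\F\neg\psi$.
\end{itemize}
We use $\top,\bot,\to,\leftrightarrow$ and exclusive or as abbreviations.
A position is \emph{decisive} for $\psi\U\chi$ if $\neg\psi\lor\chi$ holds there.
Thus $w\models\psi\U\chi$ if and only if $w$ has a decisive position and the first one satisfies $\chi$.

The \emph{size} of a formula is its number of distinct subformulas, and its \emph{tree size} is the number of nodes of its syntax tree.
Its \emph{depth} is the maximal nesting of temporal operators, which is smaller than its size.
Algorithms represent formulas as directed acyclic graphs.

\paragraph*{The $\LTL$ learning problem.}
A \emph{sample} is a pair $(P,N)$ of disjoint, finite, non-empty sets of non-empty words.
\begin{framed}
\begin{tabular}{ll}
\textbf{INPUT}: & a sample $(P,N)$,\\
\textbf{OUTPUT}: & a small formula true on every word of $P$ and false on every word of $N$.
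\end{tabular}
\end{framed}
\noindent Such a formula is \emph{separating}.

\paragraph*{Parameters for complexity analysis.}
We write $n$ for the number of words in $P\cup N$, $L$ for the sum of their lengths, and $\opt$ for the minimal size of a separating formula.
Quasi-linear time means time $L\cdot(\log L)^{O(1)}$.

\subsection*{The index of a sample}

\begin{definition}
For $d\ge1$, let $\approx_d$ be the least equivalence relation on $\Sigma^*$ such that $yx^dz\approx_d yx^{d+1}z$ for all words $x,y,z$.
The \emph{index} $\iota$ of a sample is the least $d\ge1$ such that no positive word is $\approx_d$-equivalent to a negative word.
\end{definition}

The relation $\approx_d$ is compatible with concatenation and becomes finer as $d$ grows.
A word of length less than $d$ is alone in its class, so $\iota\le L$.
The next lemma is well known; see~\cite{KS} for finer statements and~\cite{MFL} for a version without until.

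\begin{lemma}\label{lem:count}
If $u\approx_d v$, then $u$ and $v$ satisfy the same formulas of depth less than $d$. In particular $\iota\le\opt$.
\end{lemma}

\begin{proof}
We show by induction on $\phi$ that $yx^mz$ and $yx^{m+1}z$ agree on $\phi$, for all $y,z$, all non-empty $x$, and all $m$ larger than the depth of $\phi$.
Letters and Boolean connectives are immediate.
For $\X\psi$ we have $m\ge2$, and we delete the first letter of both words.
If $y$ is empty, the rest of the first copy of $x$ plays the role of $y$, and we use the induction hypothesis with $m-1$.

For $\psi\U\chi$, write the two words as $yxw$ and $yxxw$ with $w=x^{m-1}z$.
By induction, $\psi$ and $\chi$ take the same values along $y$ in both words.
By induction with $m-1$, they also take the same values along the three displayed copies of $x$.
So the sequence of values on the longer word is obtained from that on the shorter word by repeating a factor.
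This changes neither the existence of a decisive position nor the values at the first one.
The operators $\F$ and $\G$ are special cases.
\end{proof}

\subsection*{Boolean circuits}

Circuits have gates of fan-in at most two.
Applying a circuit of size $s$ to formulas creates $O(s)$ new subformulas and acts on truth values position by position.
We need three standard constructions.
The first follows Miltersen~\cite{Miltersen} and relies on the following codes.

\begin{fact}[Spielman~\cite{Spielman}]\label{fact:code}
There is a constant $\delta>0$ such that, given $m$, one can build in time $m^{O(1)}$ a circuit of size $O(m)$ with $m$ inputs and $O(m)$ outputs, whose values on any two distinct inputs differ in at least a fraction $\delta$ of the outputs.
\end{fact}

\begin{lemma}\label{lem:hash}
Given a set of at most $K$ vectors in $\set{0,1}^m$, with $K\ge2$, one can build a circuit of size $O(m)$ with $O(\log K)$ outputs which is injective on this set, in time $K(m+\log K)^{O(1)}$.
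\end{lemma}

\begin{proof}
Select outputs of the circuit of Fact~\ref{fact:code} one at a time.
By averaging, some output distinguishes a fraction $\delta$ of the pairs not yet distinguished, so $O(\log K)$ selections suffice.
To find it, keep the vectors partitioned by the selected outputs, and count zeros and ones in each class.
\end{proof}

A \emph{parity} is the exclusive or of a subset of the coordinates.

\begin{lemma}\label{lem:parity}
Given a list of $K$ pairs of distinct vectors in $\set{0,1}^m$, one can find a parity distinguishing at least half of the pairs in time $K(m+\log K)^{O(1)}$.
The same time suffices for the list of all pairs lying in a common class of a given partition of $K$ vectors.
\end{lemma}

\begin{proof}
Decide for $i=1,\dots,m$ whether to include coordinate $i$.
A pair whose last differing coordinate is $i$ is distinguished under exactly one of the two options, whatever the later decisions.
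Take the option that is better for these pairs.
In the case of a partition, group the vectors by class and by their coordinates after $i$.
Within each group, count them according to coordinate $i$ and the parity chosen so far.
\end{proof}

Bounds of the next kind for partial functions go back to Sholomov~\cite{Sholomov}.
We include a proof since we need an efficient construction.

\begin{lemma}\label{lem:table}
Given at most $n$ distinct vectors in $\set{0,1}^m$, each with a Boolean label, one can build a circuit of size $O(m+n/\log n)$ mapping each vector to its label, in time $n(m+\log n)^{O(1)}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hash} we may assume that $m=O(\log n)$.
We proceed in stages.
Suppose that $n'$ vectors remain, and let $q=\lceil\log n'\rceil+1$.
Applying Lemma~\ref{lem:parity} $q$ times gives a linear map to $\set{0,1}^q$ under which fewer than $n'/4$ pairs of remaining vectors collide.
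Hence more than half of these vectors are alone in their cell.
We build two functions on $\set{0,1}^q$: one flags the cells containing exactly one remaining vector, and the other gives the label of this vector.
Shannon's construction~\cite{Shannon} gives circuits of size $O(2^q/q)$ for them, in time $2^qq^{O(1)}$.
The vectors in flagged cells are then removed.

The final circuit returns the label given by the first stage that flags the cell of its input.
For one of the given vectors, this is the stage that removed it.
As $q$ decreases at each stage, the tables have total size $O(n/\log n)$, and the linear maps have total size $O(\log^3n)$.
\end{proof}

\paragraph*{Discussion of the setting.}
\emph{Sharing.}
Size never exceeds tree size, so~\eqref{eq:main} remains true if $\opt$ denotes the minimal tree size.
Our output, however, does share subformulas, and we make no claim about its tree size.

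\emph{Alphabets.}
If $\Sigma$ is part of the input, the proof of Theorem~\ref{thm:main} gives polynomial time and an additional term $O(|\Sigma|)$ in the size.
If letters are sets of atomic propositions, the additional term is linear in the number of propositions.
Indeed, atomic formulas are only used in one application of Lemma~\ref{lem:hash}.

\section{Fingerprints: compressing the sample}\label{sec:fingerprints}

We fix a sample and a threshold $d$ with $1\le d\le 2L$, and set $t=\max(169,\lceil\sqrt d\,\rceil)$.
We compress all the words together until they are empty, setting aside one symbol of each word at each step.
Counting up to $d$ will be expensive for formulas, so most steps count only up to $t$, or not at all.

\subsection*{Steps}

We maintain one possibly empty word $W_w$ for each $w\in P\cup N$.
These words share an alphabet, whose letters we call \emph{symbols}.
Initially $W_w=w$.
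For a position $p$ of such a word $W$, let $\run(p)$ be the largest $j$ with $W(p)=\dots=W(p+j-1)$.
A \emph{run} is a maximal interval of equal symbols, and a \emph{change} is a position $p<|W|$ with $W(p)\ne W(p+1)$.

A \emph{step} cuts each word into blocks and assigns a new symbol to each block.
New symbols are words over the old ones, written in brackets.
There are three kinds of steps.
\begin{description}
\item[Pairing step.] It depends on a set $\Lambda$ of symbols. Positions $p$ and $p+1$ are in the same block if $W(p)\in\Lambda$ and $W(p+1)\notin\Lambda$. A block $B$ gets the symbol $[B]$.
\item[Short step.] Positions $p$ and $p+1$ are in the same block if $2\le\run(p)\le t$. A block $B$ gets the symbol $[B]$.
\item[Long step.] Positions $p$ and $p+1$ are in the same block if $\run(p)\ge2$. A block $c^j$ gets the symbol $[c^{\min(j,d)}]$.
\end{description}
The symbol of the first block is the \emph{head} of $W$, and the symbols of the other blocks form the new word $W'$.
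An empty word has no head and stays empty.
For instance, a long step with $d=3$ turns $aab^5ab$ into the head $[aa]$ and the word $[bbb][a][b]$.

A pairing step makes blocks of length one or two.
We call it \emph{balanced} if at least a quarter of all changes, counted over all the words, are first positions of blocks of length two.
A short step turns a run $c^j$ into one block if $j\le t$, and otherwise into $j-t$ blocks $c$ followed by a block $c^t$.

A \emph{round} is a short step followed by a balanced pairing step.
A \emph{phase} consists of $\lceil\log_{4/3}t\rceil$ rounds followed by one long step.
We apply phases until all words are empty; the sets $\Lambda$ will be chosen in Section~\ref{sec:algorithm}.
The \emph{fingerprint} of $w$ is the sequence of heads of $W_w$.

\subsection*{Two properties of fingerprints}

\begin{lemma}\label{lem:progress}
All words are empty after $O(\log L)$ steps, of which $O(\log L/\log(2d))$ are long.
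\end{lemma}

\begin{proof}
Let $m$ be the total length of the words at the start of a phase.
Lengths never increase.
Consider a round of this phase that starts with $D$ changes and $\lambda$ runs of length more than $t$, so that $\lambda\le m/t$.
After the short step there are at most $D+\lambda$ changes, and at most $\lambda$ runs of length two or more.

Each change after the pairing step comes from a cut between two blocks with different symbols, say between positions $p$ and $p+1$.
Since the step is balanced, at most $\frac34(D+\lambda)$ cuts have $W(p)\ne W(p+1)$.
If $W(p)=W(p+1)$, then one of the two blocks has length two, so $p$ is the first position of its run or $p+1$ is the last.
This happens at most $2\lambda$ times.
The round therefore ends with at most
\[
\tfrac34(D+\lambda)+2\lambda\ \le\ \tfrac34D+3m/t
\]
changes.
The phase starts with at most $m$ changes, so after all its rounds there are at most $m/t+12m/t$.
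The long step leaves exactly one symbol per change.
Hence the total length drops from $m$ to at most $13m/t\le m/\sqrt t$.

There are thus at most $2\log L/\log t+1$ phases, each with $O(\log t)$ steps.
We conclude using $\log t=O(\log L)$ and $\log(2d)\le3\log t$.
\end{proof}

\begin{lemma}\label{lem:sound}
Two words of the sample with the same fingerprint are $\approx_d$-equivalent.
\end{lemma}

\begin{proof}
Give each symbol a value in $\Sigma^+$, by $\val(c)=c$ for $c\in\Sigma$ and $\val([c_1\cdots c_j])=\val(c_1)\cdots\val(c_j)$, and extend $\val$ to words by concatenation.
If a step turns $W$ into the head $H$ and the word $W'$, then $\val(W)\approx_d\val(H)\val(W')$.
This is an equality for pairing steps and short steps.
For long steps it follows from $x^j\approx_dx^{\min(j,d)}$.
So each word of the sample is $\approx_d$-equivalent to the product of the values of its heads.
\end{proof}

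\section{An approximation algorithm for the full logic}\label{sec:algorithm}

\begin{theorem}\label{thm:main}
There is a deterministic quasi-linear time algorithm which, given a sample of index $\iota$, returns a separating formula of size
\[
O\Bigl(\iota\cdot\frac{\log L}{\log(2\iota)}+\log^2L+\frac n{\log n}\Bigr).
\]
\end{theorem}

Since $\iota\le\opt$ and $k/\log(2k)$ is non-decreasing on the positive integers, this implies~\eqref{eq:main}.
It also shows that $\opt$ always lies between $\iota$ and the displayed bound.
The theorem rests on the following proposition.

\begin{proposition}\label{prop:fingerprint}
Given a sample and $1\le d\le2L$, one can build in quasi-linear time a list $\Theta$ of $O(\log^2L)$ formulas, with $O(d\log L/\log(2d)+\log^2L)$ subformulas in total, such that any two words of the sample that agree on $\Theta$ are $\approx_d$-equivalent.
\end{proposition}

\subsection*{Computing fingerprints with formulas}

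We write the compressed word $W_w$ on a subset of the positions of $w$.

\begin{definition}
A \emph{layer} for the words $(W_w)_{w\in P\cup N}$ consists of formulas $\mu,\beta_1,\dots,\beta_\ell$ and an injective coding of the symbols by vectors in $\set{0,1}^\ell$, with the following property.
For every $w$, exactly $|W_w|$ positions of $w$ satisfy $\mu$, and at the $p$-th of them the values of $\beta_1,\dots,\beta_\ell$ form the code of $W_w(p)$.
\end{definition}

We call the positions satisfying $\mu$ \emph{marked}, and identify them with the positions of $W_w$.
All our layers have $\ell=O(\log L)$, with the constant given by Lemma~\ref{lem:hash}.
To move between marked positions we use
\[
\First(\theta)=\neg\mu\U(\mu\land\theta)
\qquad\text{and}\qquad
\Next(\theta)=\mu\land\X\,\First(\theta).
\]
A word satisfies $\First(\theta)$ if it has a marked position and the first one satisfies $\theta$.
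The formula $\Next(\theta)$ holds at a marked position if there is a later marked position and the nearest one satisfies $\theta$.
Each use of these constructs adds $O(1)$ subformulas.

A formula cannot tell whether a block starts at the current position, because this depends on the previous symbol.
It can tell whether a block ends there.
We therefore store the symbol of each block at the last position of the block \emph{before} it.
The first block has no such position, which is why steps set it aside.

\begin{lemma}\label{lem:step}
Given a layer, one can build a layer for the words obtained after one step, together with $O(\log L)$ formulas whose values on $w$ determine the head of $W_w$ or its absence.
The number of new subformulas is $O(\log L)$ for a suitably chosen balanced pairing step, $O(t+\log L)$ for a short step, and $O(d+\log L)$ for a long step.
\end{lemma}

\begin{proof}
For each kind of step we define two things.
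The formula $\join$ holds at a marked position $p$ exactly when $p$ and $p+1$ are in the same block.
The \emph{description} is a list of $O(\log L)$ formulas, whose values at the first positions of two blocks are equal exactly when these blocks get the same symbol.

\emph{Pairing step.}
Apply Lemma~\ref{lem:parity} to the list of the pairs of codes of $W(p)$ and $W(p+1)$, for all changes $p$ of all words.
The resulting parity distinguishes at least half of these pairs.
Replacing it by its negation if necessary, we get a function that is true on $W(p)$ and false on $W(p+1)$ for at least a quarter of the changes.
Let $\Lambda$ be the set of symbols on which it is true; the step is then balanced.
Let $\pi$ be this function applied to $\beta_1,\dots,\beta_\ell$, and set $\join=\pi\land\Next(\neg\pi)$.
The description consists of $\join$, the formulas $\beta_i$, and the formulas $\join\land\Next(\beta_i)$.

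\emph{Short and long steps.}
Define
\[
\same=\Next(\mu)\land\bigwedge_{i=1}^\ell\bigl(\beta_i\leftrightarrow\Next(\beta_i)\bigr),
\qquad r_1=\mu,\qquad r_{j+1}=\same\land\Next(r_j).
\]
At a marked position $p$, the formula $r_j$ holds exactly when $\run(p)\ge j$.
Building $r_1,\dots,r_{k+1}$ takes $O(\ell+k)$ subformulas.
The bit of weight $2^i$ of $\min(\run(p),k)$ is the exclusive or of the $r_j$ over all multiples $j\le k$ of $2^i$.
So the whole binary expansion takes $O(k)$ more subformulas.

For a long step we set $\join=r_2$, and the description consists of the $\beta_i$ and the bits of $\min(\run(p),d)$.
For a short step we set $\join=r_2\land\neg r_{t+1}$.
The description then consists of the $\beta_i$ and the bits of the number which is $1$ if $r_{t+1}$ holds, and $\min(\run(p),t)$ otherwise.

\emph{The new layer.}
There are at most $L$ blocks in all.
Lemma~\ref{lem:hash} gives a circuit of size $O(\log L)$ which is injective on their descriptions.
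Its outputs define the codes of the new symbols.
Applying it to the description yields formulas $\gamma_1,\dots,\gamma_{\ell'}$ which give, at the first position of each block, the code of its symbol.
We set
\[
\mu'=\Next(\mu)\land\neg\join
\qquad\text{and}\qquad
\beta'_i=\Next(\gamma_i).
\]
The formula $\mu'$ holds at the last position of every block except the last block.
At such a position the $\beta_i'$ give the code of the following block.
Hence they spell the symbols of all blocks except the first, as required.
Finally, $\F\mu$ tells whether there is a head, and the formulas $\First(\gamma_i)$ give its code.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fingerprint}]
The initial layer has $\mu=\top$, and its formulas $\beta_i$ are obtained by applying Lemma~\ref{lem:hash} to the atomic formulas.
We apply Lemma~\ref{lem:step} to each step of Section~\ref{sec:fingerprints}, and let $\Theta$ collect the formulas describing the heads.
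The values of $\Theta$ on a word of the sample determine its fingerprint, hence its $\approx_d$-class by Lemma~\ref{lem:sound}.
By Lemma~\ref{lem:progress}, the list $\Theta$ has length $O(\log^2L)$, and the number of subformulas is
\[
O\Bigl(\log L\cdot(t+\log L)+\frac{\log L}{\log(2d)}\cdot(d+\log L)\Bigr).
\]
This is the claimed bound, since $t=O(d/\log(2d))$.

The algorithm never evaluates the formulas.
It stores the words $W_w$ as lists of codes and compresses them directly.
Each step handles at most $L$ vectors of $O(\log L)$ bits, so it takes quasi-linear time by Lemmas~\ref{lem:hash} and~\ref{lem:parity}.
\end{proof}

\subsection*{The algorithm}

\begin{framed}
\noindent For $d=1,2,4,8,\dots$:
\begin{enumerate}
\item Build the list $\Theta$ of Proposition~\ref{prop:fingerprint}, and the vector of its values on each word.
\item If no positive word has the same vector as a negative word, use Lemma~\ref{lem:table} to build a circuit mapping each vector to its label, and return this circuit applied to $\Theta$.
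\end{enumerate}
\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The returned formula is separating by construction.
By Proposition~\ref{prop:fingerprint} the test succeeds whenever $d\ge\iota$.
So the algorithm stops with $d\le2\iota\le2L$, after $O(\log L)$ iterations.
The values of $\Theta$ are read off the codes of the heads.
The bounds on size and time follow from Proposition~\ref{prop:fingerprint} and from Lemma~\ref{lem:table} with $m=O(\log^2L)$.
\end{proof}

\begin{corollary}\label{cor:ratio}
The $\LTL$ learning problem has a polynomial-time approximation algorithm with ratio $O(\log^2L+n/\log n)$.
Its ratio is $O(\log L\cdot\log\log L)$ on samples with $n\le\log^2L$.
For each $\varepsilon>0$, its ratio is bounded by a constant on samples with $\opt\ge\max(L^\varepsilon,n/\log n)$.
\end{corollary}

\begin{proof}
The first and last claims follow from~\eqref{eq:main}.
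For the second, note that there are $2^{O(k\log k)}$ formulas of size at most $k$.
So we can first try all formulas of size at most $\log L/\log\log L$ in polynomial time, by increasing size.
If none is separating, then $\log^2L=O(\opt\cdot\log L\cdot\log\log L)$, and we apply~\eqref{eq:main}.
\end{proof}

The optimal formula enters the proof only through Lemma~\ref{lem:count}.
This gives two further guarantees.

\begin{corollary}\label{cor:more}
Given a sample and $k\ge1$, one can build in quasi-linear time a formula of size $O(k\log L/\log(2k)+\log^2L+n/\log n)$ that misclassifies no more words of the sample than the best formula of size at most $k$.
The same holds with respect to counter-free deterministic automata with $k$ states, and to star-free expressions of length $k$, complementation included.
\end{corollary}

\begin{proof}
Each of these objects defines a union of $\approx_{2k}$-classes.
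For formulas this is Lemma~\ref{lem:count}.
In a counter-free automaton with $k$ states, $x^k$ and $x^{k+1}$ act in the same way on states.
For expressions it is the easy direction of Sch\"utzenberger's theorem~\cite{Sch}: a letter needs threshold $2$, Boolean operations preserve the threshold, and concatenation turns thresholds $d$ and $d'$ into $d+d'+1$.

Apply Proposition~\ref{prop:fingerprint} with $d=\min(2k,L)$.
Each of the objects above gives the same answer on any two words of the sample that agree on $\Theta$.
It therefore suffices to give each vector the majority label of its words, and to apply Lemma~\ref{lem:table}.
\end{proof}

\section{Negation-free formulas and infinite words}\label{sec:extensions}

We adapt the algorithm to two other settings from the literature: formulas without negation, as in~\cite{MFL}, and ultimately periodic words, as in~\cite{NG,BNR}.

\subsection*{Negation-free formulas}

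Without negation, some samples have no separating formula.
Indeed, if a negation-free formula holds at a position of a word $w$ ending with $c$, then it holds at the same position of $wc$.
This is shown in~\cite{MFL} by induction on formulas without until.
The case of $\psi\U\chi$ is immediate, since the same witness position works in $wc$.

\begin{theorem}\label{thm:positive}
There is a polynomial-time algorithm which decides whether a sample has a separating formula in $\LTL(\U,\F,\G,\X,\land,\lor)$.
If so, it returns one of size $O(k\log L/\log(2k)+\log^2L+n)$, where $k$ is the minimal size of such a formula.
\end{theorem}

\begin{proof}
Write each word as $w=w^\circ c^j$, where $c^j$ is its last run, and call $j$ its \emph{tail length}.
The formula $\tau=\bigvee_{c\in\Sigma}\G c$ holds exactly on the last run.
So $\tau_i=\F(\tau\land\X^{i-1}\tau)$ says that the tail length is at least $i$.

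For $d=1,2,4,\dots$, run the construction of Proposition~\ref{prop:fingerprint} with $\mu=\neg\tau$ in the initial layer, that is, on the words $w^\circ$.
Group the words of the sample into classes according to the values of $\Theta$ and of the formulas $\F\G c$, which give the last letter.
For a class $C$ containing a positive word, let $j_C$ be the minimum of $d$ and of the tail lengths of its positive words.
Build a decision tree on these formulas with one leaf per class.
Put $\tau_{j_C}$ at the leaf of $C$, or $\bot$ if $C$ has no positive word.
This adds $O(n+d)$ subformulas, and the resulting formula holds on $P$.
We stop when it is separating or when $d\ge L$.

Suppose that it holds on a negative word $v$ in a class $C$, with last letter $c$.
Let $u$ be a positive word of $C$ with minimal tail length.
Then
\[
u\ \approx_d\ u^\circ c^{j_C}\ \approx_d\ v^\circ c^{j_C}
\qquad\text{and}\qquad v\in v^\circ c^{j_C}c^*.
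\]
By Lemma~\ref{lem:count} and the remark above, every negation-free formula of size at most $d$ that holds on $u$ holds on $v$.
If $d\ge L$ then $u=v^\circ c^{j_C}$, and the same is true for every size.
Hence we either succeed with $d\le2\min(k,L)$, or correctly report that no formula exists.

It remains to remove negations.
The formulas $\tau_i$ contain none and occur positively.
Elsewhere we push negations to the letters, keeping one copy of each subformula for each polarity.
We use De Morgan's laws, the duality of $\F$ and $\G$, and the equivalences
\[
\neg(\psi\U\chi)\equiv\G\neg\chi\lor\bigl(\neg\chi\U(\neg\psi\land\neg\chi)\bigr),
\qquad
\neg(\mu\land\X\psi)\equiv\neg\mu\lor\X\neg\psi .
\]
The second one covers all uses of $\X$ in $\Theta$.
It is valid because the formula $\mu$ of every layer implies $\neg\tau$, and so fails at the last position.
Finally, a negated letter is the disjunction of the other letters.
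The size grows by a constant factor.
\end{proof}

\subsection*{Ultimately periodic words}

A \emph{lasso} is an infinite word $w_0w_1^\omega$.
For a sample of lassos, $L$ is the sum of the numbers $|w_0|+|w_1|$.

\begin{theorem}\label{thm:infinite}
Given a sample of lassos, one can compute in polynomial time a separating formula whose size is bounded by~\eqref{eq:main}.
\end{theorem}

\begin{proof}
On lassos, let $\approx_d$ be the equivalence generated by two rules: $yx^dz\approx_dyx^{d+1}z$ for a lasso $z$, and $y(x^dz)^\omega\approx_dy(x^{d+1}z)^\omega$ for a finite word $z$.
We go through the points of the proof of Theorem~\ref{thm:main} that change.

\emph{Lemma~\ref{lem:count}.}
Its proof covers the first rule.
For the second, let $x$ be non-empty, $A=(x^dz)^\omega$ and $B=(x^{d+1}z)^\omega$.
We show by induction on $\phi$ of depth less than $d$ that $yA$ and $yB$ agree on $\phi$ for all $y$.
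Let $y'=yx^dz$.
Then $yA=y'A$, and $yB$ agrees with $y'B$ by the first rule, so we compare $y'A$ with $y'B$.
By induction, the arguments of $\phi$ take the same values on the first $|y'|+1$ positions of these words.
This settles every case except that of an until formula with no decisive position in $y'$.

In that case $y'A$ has no decisive position, by periodicity.
Neither has $y'B$.
Indeed, a suffix of $B$ either starts at some position of $y'$ in $y'B$, or has the form $x'x^dzB$ for a suffix $x'$ of $x$.
The latter agrees on the arguments of $\phi$ with $x'x^{d-1}zB$, which does start in $y'$.
So $\phi$ fails on both words.

Hence $\iota\le\opt$.
By the theorem of Fine and Wilf~\cite{FW}, two distinct lassos of the sample differ within their first $L$ positions.
They thus disagree on a formula of depth less than $L$, and $\iota\le L$.

\emph{Steps and layers.}
The words $W_w$ may now be infinite.
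A short step cuts an infinite run into blocks of length one.
A long step makes it a single block, with symbol $[c^\omega]$ and value $\val(c)^\omega$.
We add to the description the formula $\G(\mu\to\same)$, which detects this case.
A symbol with an infinite value only occurs at the end of a finite word, so products of values remain well defined.

For $w=w_0w_1^\omega$, the marks and codes have period $|w_1|$ after $w_0$, because they are given by formulas.
So each step has at most $L$ distinct descriptions and can be computed in polynomial time.

\emph{Lemma~\ref{lem:sound}.}
The only new case is a long step on a word with infinitely many runs.
Write this word as $YZ^\omega$, where $Y$ and $Z$ consist of whole runs.
Shorten the runs of $Y$ with the first rule and those of $Z$ with the second.

\emph{Lemma~\ref{lem:progress}.}
We take $t=\max(41^2,\lceil\sqrt d\,\rceil)$.
We count only the symbols and changes located in the \emph{window} formed by the first $|w_0|+t|w_1|$ positions of each lasso, and balance the pairing steps with respect to these changes.
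A finite $W_w$ lies within its window, and an infinite one has at least $t$ symbols there.
So if a phase starts with $m$ counted symbols, at most $m/t$ words are infinite.

At the start of a round, at most $2m/t$ runs of length more than $t$ meet a window, since at most one run per infinite word crosses its end.
A step stores each block at the position just before it.
This brings at most one additional block, and at most one additional change, into the window of each infinite word.
Thus, starting from $D$ counted changes, the short step leaves at most $D+3m/t$ of them, and at most $3m/t$ runs of length two or more that meet a window.
The pairing step then leaves at most
\[
\tfrac34(D+3m/t)+6m/t+m/t\ \le\ \tfrac34D+10m/t
\]
counted changes.
The phase therefore ends with at most $41m/t\le m/\sqrt t$ counted symbols.
Initially $m\le tL$, and all words are empty when $m=0$, so the bounds of Lemma~\ref{lem:progress} still hold.
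\end{proof}

\section{Limits of approximation}\label{sec:limits}

\subsection*{The additive term is optimal}

The next theorem applies the classical connection between short consistent hypotheses and cryptography~\cite{BEHW,KV}.
Its interest here is that it matches Theorem~\ref{thm:main} up to a constant.

\begin{theorem}\label{thm:crypto}
Assume that one-way functions exist, and let $c\ge1$ be an integer.
No randomised polynomial-time algorithm returns, for every sample over $\set{a,b}$ and with probability at least $2/3$, a separating formula of size at most $\opt^cL^{1-1/c}+n/(10\log n)$.
\end{theorem}

\begin{proof}
By~\cite{GGM,HILL} there is a pseudorandom family of functions $\set{a,b}^m\to\set{0,1}$.
Its members have circuits of size $O(m^e)$ for some integer $e\ge1$, and no polynomial-time algorithm with oracle access distinguishes a random member from a uniformly random function with constant advantage.

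Suppose that the learning algorithm exists.
Query the oracle on $n=m^{c(ec+2)}$ distinct words of length $m$, and run the algorithm on the resulting sample.
Accept if all labels are equal, or if it returns a separating formula of size at most $s=\lfloor n/(5\log n)\rfloor$.

For a member of the family, applying its circuit to $b,\X b,\dots,\X^{m-1}b$ shows that $\opt=O(m^e)$.
Then $\opt^cL^{1-1/c}=O(n/m)=o(n/\log n)$, so for large $m$ we accept with probability at least $2/3$.
On the other hand, there are at most $(9s^2)^s\le2^{2n/5}$ formulas of size at most $s$.
So we accept a random function with probability at most $2^{1-n}+2^{-3n/5}$, a contradiction.
\end{proof}

\subsection*{Until and sharing are both needed}

Theorem~\ref{thm:main} separates two words by a formula of size polynomial in $\iota$ and $\log L$.
We show that no such bound holds for tree size, or for formulas without until.
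A gap between size and tree size is known for modal formulas distinguishing two Kripke structures~\cite{FG}; here the structures are two binary words.

\begin{theorem}\label{thm:sharing}
For every $s\ge2$ there are two words over $\set{a,b}$, of length $2^{O(\log^2s)}$, which are separated by a formula of size $O(\log s)$.
Every formula separating them has tree size more than $s$, and every formula without $\U$ separating them has size more than $s$.
\end{theorem}

Let $M=2s+3$, and let $h$ be the morphism defined by
\[
h(a)=(ab)^M\,a\,(ab)^M,\qquad h(b)=(ab)^M\,b\,(ab)^M.
\]
We define the \emph{rank} of a formula as follows.
Letters have rank $0$.
An until formula whose two arguments have the same rank $\rho$ has rank $\rho+1$.
Any other formula has the largest rank of its arguments.
A formula of rank $\rho$ has tree size at least $2^\rho$, and a formula without $\U$ has rank $0$.

\begin{lemma}\label{lem:hide}
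Let $\phi$ have size at most $s$.
For all $\rho\ge0$ and $z\in\set{a,b}^*$, the words $h^{2\rho}(a)z$ and $h^{2\rho}(b)z$ agree on all subformulas of $\phi$ of rank less than $\rho$.
\end{lemma}

\begin{proof}
We use the following consequence of the semantics.
\begin{itemize}
\item[$(*)$] For a set of formulas closed under subformulas and a non-empty word $w$, the values along $y$ in $yw$ are determined by $y$ and by the values on $w$.
\end{itemize}
We proceed by induction on $\rho$; the case $\rho=0$ is trivial.
Assume the statement for $\rho$, and call a subformula \emph{low} if its rank is less than $\rho$.
Let $x_1=h^{2\rho}(a)$ and $x_2=h^{2\rho}(b)$, and set
\[
A=(x_1x_2)^M,\qquad y_i=Ax_iA,\qquad B=(y_1y_2)^M.
\]
We must show that $By_1Bz$ and $By_2Bz$ agree on the subformulas of rank at most $\rho$.

View $B$ as a product of factors $x_1$ and $x_2$.
Call a position of $Bz$ \emph{inner} if it lies in $B$, before the final copy of $A$.
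Each inner factor $x_i$ is followed by at least $2M$ factors and then by $z$.
By the induction hypothesis and $(*)$, we may replace these factors by $x_1$ without changing the values of low formulas.
By Lemma~\ref{lem:count}, we may then reduce their number to $2M$.
So by $(*)$, the values of low formulas along an inner factor $x_i$ depend only on $i$.

Call a subformula of rank $\rho$ \emph{monotone} if its value changes at most once along the inner positions.
Formulas $\F\psi$ and $\G\psi$ of rank $\rho$ are monotone.
If $\psi\U\chi$ has rank $\rho$ and is not monotone, then $\psi$ fails at some inner position and $\chi$ holds at some inner position.
One of $\psi$ and $\chi$ is low, so every inner copy of $x_1x_2$ contains a decisive position for $\psi\U\chi$.

The first $2s+2$ copies of $y_1y_2$ in $B$ are inner, and there are at most $s$ monotone formulas.
Hence there is an inner factor $y_1y_2y_1y_2$ on which all monotone formulas are constant.
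Each of its four parts begins with a copy of $A$.

We claim that a subformula of rank at most $\rho$ and depth $e$ takes the same values along the prefixes $(x_1x_2)^{M-e}$ of these four copies.
This is clear for low formulas, monotone formulas and letters, and it is preserved by Boolean connectives.
The remaining cases are $\X\psi$ and non-monotone until formulas.
For these, the values along one copy of $x_1x_2$ are determined by the values of the arguments along this copy and the next.
The claim follows by induction.

Since $e<M$, the suffixes of $Bz$ starting at the four parts all satisfy the same set $\sigma$ of subformulas of rank at most $\rho$.
By $(*)$, prefixing $y_1$ or $y_2$ to any word with set $\sigma$ gives a word with set $\sigma$.
Both $By_1Bz$ and $By_2Bz$ are obtained in this way from the first of these suffixes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharing}]
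Let $\rho=\lfloor\log s\rfloor+1$.
The words $h^{2\rho}(a)$ and $h^{2\rho}(b)$ have length $(4M+1)^{2\rho}$.
Lemma~\ref{lem:hide} with $z$ empty gives both lower bounds.

For the upper bound, observe that the positions of $h(w)$ that carry the same letter as their successor spell exactly $w$.
Let $\mu_0=\top$ and $\mu_{j+1}=(a\land\Next(a))\lor(b\land\Next(b))$, where $\Next$ refers to the marks $\mu_j$.
On $h^{2\rho}(c)$, the positions satisfying $\mu_j$ spell $h^{2\rho-j}(c)$.
So $\F(\mu_{2\rho}\land a)$ is separating, and it has size $O(\log s)$.
\end{proof}

\subsection*{An obstacle to deterministic hardness proofs}

The reductions of~\cite{PW,MFL,BNR} are deterministic.
Fingerprints show that a deterministic reduction with a polynomial gap, over a fixed alphabet, would settle a long-standing question in circuit complexity.
Kabanets and Cai~\cite{KC} found an obstacle of this kind for circuit minimisation.

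\begin{theorem}\label{thm:barrier}
Let $\varepsilon>0$.
Suppose that a deterministic polynomial-time reduction maps each propositional formula $\Phi$ to a sample over $\Sigma$ and an integer $k\ge1$, with $\opt\le k$ if $\Phi$ is satisfiable and $\opt>k|\Phi|^\varepsilon$ otherwise.
Then, for some $\delta>0$, some language in $\mathsf E=\mathsf{DTIME}(2^{O(m)})$ does not have circuits of size $O(2^{\delta m})$.
\end{theorem}

We use the following result.

\begin{fact}[Gutfreund, Shaltiel and Ta-Shma~\cite{GST}]\label{fact:gst}
Assume that $\PTIME\ne\NP$, and let $\mathcal A$ be a deterministic polynomial-time algorithm.
There is a deterministic procedure which, given $r$, outputs in time $r^{O(1)}$ at most three propositional formulas of length at least $r$, such that for infinitely many $r$ the algorithm $\mathcal A$ is wrong about the satisfiability of one of them.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
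If $\PTIME=\NP$ then the polynomial hierarchy collapses to $\PTIME$.
The first truth table on $m$ bits with no circuit of size $2^{m/2}$ can then be found in time $2^{O(m)}$, and we are done.
So assume that $\PTIME\ne\NP$.

Let $\mathcal A$ apply the reduction to $\Phi$, build $\Theta$ for $d=\min(k,L)$, and accept if no positive word agrees on $\Theta$ with a negative word.
Since $\iota\le\min(\opt,L)$, it accepts all satisfiable formulas.
So for infinitely many $r$, one of the formulas given by Fact~\ref{fact:gst} is unsatisfiable and accepted.
Its sample has $L\le r^{O(1)}$, and Lemma~\ref{lem:hash} shortens the vectors of values of $\Theta$ to $O(\log r)$ bits.

Consider the language of triples $(r,i,z)$, with $r$ in binary, such that $z$ is the shortened vector of a positive word in the sample of the $i$-th formula produced on input $r$.
It belongs to $\mathsf E$.
Suppose that it has circuits of size $O(2^{\delta m})$ for every $\delta>0$.
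Fixing $r$ and $i$ gives a circuit of size $r^{o(1)}$ that can replace the one of Lemma~\ref{lem:table}.
For the unsatisfiable accepted formulas we obtain $\opt\le O(k\log r+\log^2r)+r^{o(1)}$.
For large $r$ this contradicts $\opt>kr^\varepsilon$.
\end{proof}

\section{Perspectives and open problems}\label{sec:open}

We have given a quasi-linear time algorithm for learning the full logic, whose output is within a logarithmic factor of the optimum, up to an additive term $O(\log^2L+n/\log n)$.
For approximation, long traces are therefore a minor obstacle, and the difficulty lies in the number of examples.
Our guarantee concerns size only.
The formulas end with a table, so we do not claim that they are readable or that they generalise to unseen words.

We have not shown that the multiplicative factor is optimal.
It is constant when $\opt\ge L^{\Omega(1)}$, which suggests the following question.

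\begin{open}
Can one find in polynomial time a separating formula of size $O(\opt+n/\log n)+(\log L)^{O(1)}$?
\end{open}

Our algorithm does not approximate tree size, the measure used in~\cite{MFL}, by formulas written as trees.
Theorem~\ref{thm:sharing} shows that the index is too weak a lower bound for that purpose, and its proof suggests taking the rank into account.

\begin{open}
Given two words separated by a formula of tree size $L^{o(1)}$, can one find in polynomial time a separating formula of tree size $L^{o(1)}$?
\end{open}

Finally, each unsuccessful threshold $d$ of the algorithm exhibits a positive and a negative word that no formula of size $d$ can separate.
These certificates take quasi-linear time to find, and could allow exact solvers to skip small sizes.

\end{document}
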